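# The Cost of Strict Stratification in a Logic of Definitions with Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic $\mathrm{LD}^\mu$ of Guermond and Nadathur lets the level of a fixed-point atom depend on its arguments, but confines each inductive predicate to one level. We show that this restriction loses theorems that no finite auxiliary definition can recover. We measure a finite definition by its *inductive depth*, which counts only the strata occupied by inductive predicates whose clauses use $\forall$ or $\supset$. For one fixed primitive recursive reduction relation and each recursive ordinal $\alpha\ge1$, we give a sentence asserting that certain terms are not strongly normalizing. The sentence has an intuitionistic derivation from a ground stratified definition of depth $\alpha$. It has no derivation from a finite definition of smaller depth, even with the $\omega$-rule, excluded middle, and induction on clauses that are merely positive. Finite definitions in $\mathrm{LD}^\mu$ have finite depth, so the case $\alpha=\omega$ gives the separation. We also characterize the statements "$t$ is not strongly normalizing", for primitive recursive reductions, that the ground version of $\mathrm{LD}^\mu$ derives from finite auxiliary definitions.

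## 1 Introduction

Logics of definitions secure consistency by assigning levels to atomic formulas. Tiu's *ground stratification* [14] allows these levels to depend on arguments, which accommodates logical relations. Guermond and Nadathur [6] add inductive predicates to obtain the logic $\mathrm{LD}^\mu$. They show that their induction rule can be inconsistent for a predicate that is only ground stratified, and so they require inductive predicates to be *strictly* stratified.

They argue that little is lost in practice, since the induction can usually be moved to an auxiliary predicate, such as one that recognizes types. More recently they have proposed an induction rule for ground stratified inductive definitions [7]. This raises the question of how far the auxiliary predicate method reaches. If a statement of $\mathrm{LD}^\mu$ is proved using ground stratified induction, can it always be proved in $\mathrm{LD}^\mu$ from other auxiliary definitions?

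The auxiliary definitions available are very strong. Their fixed-point levels can pass any recursive ordinal, and already in logic programming such strata define all hyperarithmetical sets [2]. Moreover, the ground logic $\mathrm{LD}^\mu_\infty$ that justifies $\mathrm{LD}^\mu$ has an $\omega$-rule. It derives every true arithmetical sentence and every true termination statement about a primitive recursive relation. The usual separations, by consistency statements or provable ordinals, therefore do not apply to it.

We answer the question negatively, using statements of *non-termination*. The resource that such statements need is the number of strata occupied by inductive predicates with $\forall$ or $\supset$ in their clauses. We call this the inductive depth. For finite definitions, we show that every additional stratum, through all the recursive ordinals, yields a new statement about one fixed reduction relation. No number of fixed-point strata or Horn inductive predicates can replace it. We also show that, in the ground logic, merely positive inductive clauses, a relaxation suggested in [6], prove no new instances of non-termination for primitive recursive relations as long as each inductive predicate keeps a single level.

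The proofs use two classical tools, Buchholz's $\Omega$-rule [3, 4] and Friedman's incompleteness theorem for $\omega$-models [10]. The bounds match because of an absorption lemma: inside a coded $\beta$-model, any number of fixed-point strata can be interpreted without leaving the model.

Section 2 describes the logics and defines inductive depth. Section 3 presents the statements, and Section 4 derives them. Section 5 proves the lower bound and the hierarchy theorem. Section 6 proves a converse for the ground logic, and Section 7 discusses related work.

## 2 Definitions and Their Inductive Depth

### 2.1 The Logics

We use the syntax and rules of [6], writing $\neg F$ for $F\supset\bot$. **All definitions, and their non-logical signatures, are finite.** An *extension* of a definition may add types, constants, predicates, and clauses for the new predicates. It may not add clauses for old predicates.

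An assignment of ordinals to ground atoms extends to ground formulas as follows. We give $\top$ and $\bot$ level $0$, take maxima at $\wedge$ and $\vee$, take suprema over ground instances at quantifiers, and put
$$\mathrm{lvl}(F\supset G)=\max(\mathrm{lvl}(F)+1,\mathrm{lvl}(G)).$$
A definition is *ground stratified* if, under some assignment, no ground instance of a clause has a body of higher level than its head. In $\mathrm{LD}^\mu$, all the atoms of each inductive predicate must also have the same level. If $F$ is the operator formed from the clauses for an inductive predicate $p$, the induction rule is
$$\frac{\vec x;\,F\,S\,\vec x\vdash S\,\vec x\qquad \mathcal X;\,\Gamma,S\,\vec t\vdash C}{\mathcal X;\,\Gamma,p\,\vec t\vdash C}\ \mu\mathcal L .$$

Let $\mathrm{LD}^{\mu+}$ be the logic that accepts every ground stratified definition, and in which the invariant $S$ replaces only those occurrences of $p$ that are not to the left of an implication. On definitions of $\mathrm{LD}^\mu$ this is the rule above. (We disregard occurrences that have no ground instances because a type is empty; they play no part in our arguments.)

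The ground logics $\mathrm{LD}^\mu_\infty$ and $\mathrm{LD}^{\mu+}_\infty$ replace each premise that introduces eigenvariables by all its ground instances. A sentence derivable in either logic is derivable in its ground version. This is the Grounding Lemma of [6], whose proof translates one rule at a time and does not use levels.

### 2.2 Inductive Depth

The *body* of a ground atom $A$ is the disjunction of the bodies of the ground clause instances with head $A$. Write $A\to A'$ if $A'$ is a ground instance of an atom occurring in this body. The edge is *negative* if it arises from an occurrence to the left of an odd number of implications. All other occurrences are *positive*.

Write $A\succeq A'$ if there is a path, possibly empty, from $A$ to $A'$. Write $A\succ A'$ if some such path has a negative edge. In a ground stratified definition, $A\succ A'$ implies $\mathrm{lvl}(A)>\mathrm{lvl}(A')$, so there is no infinite chain $A_0\succ A_1\succ\cdots$. We call a definition without such a chain *well founded*.

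**Definition 1 (inductive depth).** An inductive predicate is *infinitary* if $\forall$ or $\supset$ occurs in one of its clauses, and *finitary* otherwise. An atom is infinitary if its predicate is. For a well founded definition, put
$$\mathrm{rk}(A)=\sup\{\mathrm{rk}(A')+1\mid A\succ A',\ A'\text{ infinitary}\}.$$
The *depth* of the definition is $\sup\{\mathrm{rk}(A)+1\mid A\text{ infinitary}\}$.

The depth is a recursive ordinal, because $\succ$ is recursively enumerable. For a ground stratified definition, it is at most the order type of the set of levels of infinitary atoms. In particular, **every definition of $\mathrm{LD}^\mu$ has finite depth.**

Our lower bound applies to a calculus containing all the logics above. A sentence is *liberally derivable* from a well founded definition if it is derivable with the ground rules and excluded middle, where the invariant in $\mu\mathcal L$ may replace any chosen set of positive occurrences of $p$.

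### 2.3 Arithmetic and Termination

Take a type with constants $z$ and $s$, the equality predicate of [6], and the usual inductive predicate $\mathit{nat}$. We represent a primitive recursive function by inductive Horn clauses for its graph, following its defining equations and restricting all variables to $\mathit{nat}$. Each graph predicate depends only on itself and earlier ones. Induction on $\mathit{nat}$ proves these graphs total and single-valued.

We may therefore reason as in Heyting arithmetic (HA), with induction for all formulas, including those that mention further defined predicates. Invariants must be closed, but parameters and side assumptions can be moved into them using $\forall$ and $\supset$. Tuples, finite sequences, finite sets and formulas are given unique numerical codes.

For a primitive recursive binary relation $R$, let $\mathcal D_R$ consist of such arithmetic clauses, a Horn predicate $\mathit{step}_R$ representing $R$, and the strong normalizability clause of [6]:
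$$\mathit{sn}_R\ T\ \stackrel{\mu}{=}\ \forall u.\ \mathit{step}_R\ T\ u\supset\mathit{sn}_R\ u .$$
This definition is strictly stratified, and $\mathit{sn}_R$ is its only infinitary predicate.

## 3 A Family of Non-Termination Statements

We describe a reduction relation whose infinite sequences build models of classical theories of iterated inductive definitions.

### 3.1 The Theories

Fix a primitive recursive order $\sqsubset$, provably linear in HA, that begins with a copy of $(\mathbb N,<)$ and whose well-ordered initial part $\mathcal W$ has type $\omega_1^{CK}$. To obtain one, follow the copy of $\mathbb N$ by the Kleene–Brouwer order of a primitive recursive tree that has infinite paths but no hyperarithmetical one [8]. Elements of the order are *indices*. We write $|n|$ for the ordinal position of $n\in\mathcal W$, and $o$ for the least index. An *item* is a pair $(k,w)$ of an index and a number.

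A *node* is a triple $(e,\sigma,\tau)$, where $e$ is an oracle machine, $\sigma$ is a finite sequence of numbers, and $\tau$ is a binary sequence of the same length. Let $\mathrm{edge}(m,x,y)$ hold when $x$ and $y=(e,\sigma,\tau)$ are nodes and:

- $y$ results from $x$ by adding one entry to each sequence;
- machine $e$, with the finite oracles $\sigma$ and $\tau$, does not halt within $|\sigma|$ steps;
- every $u$ with $\tau(u)=1$ is an item with index $\sqsubset m$.

Let $P(m,y)$ and $Q(m,y)$ be the sets of items with index $\sqsubset m$ at which $\tau$ has the values $1$ and $0$, respectively. Both are empty if $y$ is not a node.

Consider the first-order language with numerals, the connectives $\supset$ and $\forall$, and a binary symbol $W$. It also has *arithmetic atoms* for equality, the graphs of $+$ and $\times$, $\mathrm{edge}$, and membership in $P$ and $Q$. In this language $\neg\varphi$ is $\varphi\supset0=1$, and $Wu$ means $W(k,w)$ when $u=(k,w)$. For a formula $S$ with one free variable, put
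$$\begin{aligned}
H_m(S,x)&:=\forall y.\ \mathrm{edge}(m,x,y)\supset(\forall u\in P(m,y).\,Wu)\supset(\forall u\in Q(m,y).\,\neg Wu)\supset S(y),\\
\mathrm{Prog}_m(S)&:=\forall x.\ H_m(S,x)\supset S(x).
\end{aligned}$$
The theory $T_n$ has the following *closure* and *induction* axioms, for every $m\sqsubseteq n$ and every $S$:
$$\mathrm{Prog}_m(W(m,\cdot)),\qquad\qquad \mathrm{Prog}_m(S)\supset\forall x.\,W(m,x)\supset S(x).$$

### 3.2 The Reduction Relation

A *demand* for $n$ is a set of sentences of one of the forms
$$\{\varphi,\neg\varphi\},\quad\{\neg(\varphi\supset\psi),\neg\varphi,\psi\},\quad\{\varphi\supset\psi,\varphi\},\quad\{\varphi\supset\psi,\neg\psi\},$$
$$\{\neg\forall x\varphi,\varphi(i)\},\quad\{\forall x\varphi,\neg\varphi(0),\neg\varphi(1),\dots\},\quad\{\chi\}.$$
Here $\chi$ is an axiom of $T_n$, a true arithmetic atom, or the negation of a false one.

Let $c(n,j,\cdot)$ enumerate, with repetitions, the demand whose form and constituents are coded by $j$. If $j$ codes none, use $\{0=0\}$. The function $c$ is primitive recursive. A finite sequence $\sigma$ *selects* the sentences $c(n,j,\sigma(j))$ for $j<|\sigma|$. It has a *clash* if it selects both a sentence and its negation. Our reduction relation is
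$$\langle n,\sigma\rangle\ \longrightarrow\ \langle n,\sigma i\rangle\qquad\text{whenever }\sigma i\text{ has no clash.}$$

Let $\mathcal D_0$ be the definition $\mathcal D_R$ for this relation, including arithmetic clauses for $\sqsubset$ and for pairing. We write $\mathit{sn}$ for its normalizability predicate. Put $t_n=\langle n,()\rangle$ and, for $a\in\mathcal W$,
$$N_a\ :=\ \forall n.\ n\sqsubset a\supset\neg\,\mathit{sn}\ t_n .$$
These are sentences of $\mathrm{LD}^\mu$ over one fixed, strictly stratified definition.

## 4 Deriving the Statements

Fix $a\in\mathcal W$ with $\alpha=|a|\ge1$. We derive $N_a$ by defining a forcing relation that validates $T_n$ for each $n\sqsubset a$. The difficulty is that $T_n$ is classical, whereas our logic is intuitionistic and its induction is strictly positive. We overcome it with a variant of Buchholz's rules $\Omega$ and $\tilde\Omega$ [3, 4].

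### 4.1 The Auxiliary Definition

An *$n$-set* is a finite set of items with indices $\sqsubseteq n$. We define one inductive predicate $\mathit{bar}\ n\ \Gamma$, written $B_n(\Gamma)$. Informally, it says that the assumptions $\neg Wu$, for $u\in\Gamma$, are contradictory.

A finite set $\Delta$ *verifies* $(k,w)$ if $B_k(\Theta\cup\{(k,w)\})$ for some $k$-set $\Theta\subseteq\Delta$. It *supports* $(m,y)$ if it includes $Q(m,y)$ and verifies every item of $P(m,y)$. Both properties pass to supersets.

The clause for $B_n(\Gamma)$ requires that $n\sqsubset a$, that $\Gamma$ be an $n$-set, and that one of the following hold.

**(B1)** For some $(m,x)\in\Gamma$, we have $B_n(\Gamma\cup\Delta\cup\{(m,y)\})$ whenever $\mathrm{edge}(m,x,y)$ holds and $\Delta$ is a finite set of items with indices $\sqsubset m$ that supports $(m,y)$.

**(B2)** For some item $u$ with index $k\sqsubset n$, we have $B_n(\Gamma\cup\{u\})$, and also $B_n(\Gamma\cup\Delta)$ for every $k$-set $\Delta$ that verifies $u$.

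The antecedents here mention $B_k$ only for $k\sqsubset n$. Levels take no account of such guards, so we enforce this one by pattern matching. Choose a deterministic register machine which, provably in HA, accepts $(n,k)$ exactly when $k\sqsubset n\sqsubset a$. For each state $q$, introduce a fixed-point predicate $\mathit{run}_q\ \vec R\ K\ G$, where $\vec R$ holds the registers.

An increment gives one clause. A test-and-decrement gives two, with the patterns $z$ and $s\,R$ in their heads. In each case the body is the atom for the next configuration, with $K$ and $G$ unchanged. We add
$$\mathit{low}\ N\ K\ G\stackrel{\Delta}{=}\mathit{run}_{\rm start}\ N\ K\ z\cdots z\ K\ G,\qquad \mathit{run}_{\rm accept}\ \vec R\ K\ G\stackrel{\Delta}{=}\mathit{bar}\ K\ G .$$
Each machine step is a derivable equivalence. Induction on the length of the computation therefore proves that $\mathit{low}\ n\ k\ \Theta$ is equivalent to $B_k(\Theta)$ when $k\sqsubset n\sqsubset a$.

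In the clause for $\mathit{bar}$, we express "verifies" using $\mathit{low}$. Then $\mathit{bar}$ does not occur to the left of an implication in its own clause, and we use $\mu\mathcal L$ exactly as it is written in [6].

Next we define forcing. Fix $n\sqsubset a$, write $B$ for $B_n$, and let $\Gamma,\Gamma'$ range over $n$-sets. We want the following equivalences:
$$\begin{aligned}
\Gamma\Vdash\varphi&\iff\varphi\text{ is true or }B(\Gamma)&&(\varphi\text{ an arithmetic atom}),\\
\Gamma\Vdash Wu&\iff B(\Gamma\cup\{u\})&&(u\text{ an item with index}\sqsubseteq n),\\
\Gamma\Vdash\varphi\supset\psi&\iff\text{every }\Gamma'\supseteq\Gamma\text{ forcing }\varphi\text{ forces }\psi,\\
\Gamma\Vdash\forall x\varphi&\iff\Gamma\Vdash\varphi(i)\text{ for all }i.
\end{aligned}$$
The remaining $W$-atoms are treated as false arithmetic atoms.

Let $h(\varphi)$ be the nesting depth of connectives in $\varphi$. Introduce a fixed-point predicate $\mathit{force}\ j\ n\ \Gamma\ \varphi$ with two clauses. The clause with first argument $z$ treats atoms. The clause with first argument $s\,J$ passes to $\mathit{force}\ J\ n\ \Gamma\ \varphi$ if $h(\varphi)\le J$. If $h(\varphi)=J+1$, it uses the appropriate right side above, reading $\Vdash$ as $\mathit{force}\ J\ n$.

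By induction on $j$, the truth of $\mathit{force}\ j\ n\ \Gamma\ \varphi$ is independent of $j\ge h(\varphi)$. Taking $j=h(\varphi)$ to define $\Vdash$ makes the four equivalences derivable.

Let $\mathcal E_a$ be $\mathcal D_0$ with these clauses and the finitely many arithmetic clauses used in this section.

**Lemma 1.** *$\mathcal E_a$ is ground stratified and has depth at most $\alpha$.*

*Proof.* Put $\ell(n)=|n|+2$ for $n\sqsubset a$, and $\ell(n)=2$ for other numbers. Give the arithmetic predicates and $\mathit{step}$ level $0$, give $\mathit{sn}$ level $2$, and give $\mathit{bar}\ n\ \Gamma$ level $\ell(n)$. A $\mathit{run}$ or $\mathit{low}$ atom with final arguments $k,\Theta$ receives level $\ell(k)$ if the computation from its configuration accepts, and level $0$ otherwise. The machine clauses preserve levels.

For $n\sqsubset a$, the formulas "verifies" and "supports" in the body of $\mathit{bar}\ n\ \Gamma$ have level at most $\max(1,\sup_{k\sqsubset n}\ell(k))\le|n|+1$. For other $n$ they have level at most $1$. In both cases the body has level at most $\ell(n)$.

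Give $\mathit{force}\ j\ n\ \Gamma\ \varphi$ level $\alpha+2+j$. This suffices, since its recursive calls lie to the left of at most one implication. The infinitary atoms occupy the levels $\beta+2$ for $\beta<\alpha$, a set of order type $\alpha$. ∎

### 4.2 The Derivation

Lemmas 2–6 are proved *within* $\mathrm{LD}^{\mu+}$ from $\mathcal E_a$. All their case distinctions are decidable or come from a given disjunction.

**Lemma 2 (Collapsing lemma).** *Let $j\sqsubseteq n\sqsubset a$.*

1. *If $B_j(\Gamma)$ and $\Gamma'\supseteq\Gamma$ is an $n$-set, then $B_n(\Gamma')$.*
2. *If $B_n(\Gamma)$ and $\Gamma$ is a $j$-set, then $B_j(\Gamma)$.*
3. *$B_n(\emptyset)$ is false.*

*Proof.* For (1), use induction on $B_j(\Gamma)$, enlarging each premise and applying the same rule.

For (2), use induction on $B_n(\Gamma)$, for all $j$ at once. In case (B1), and in case (B2) with $k\sqsubset j$, all the premises concern $j$-sets. We apply the induction hypothesis and then the same rule. In case (B2) with $j\sqsubseteq k$, the set $\Gamma\cup\{u\}$ is a $k$-set, so the induction hypothesis gives $B_k(\Gamma\cup\{u\})$. Thus $\Gamma$ is a $k$-set verifying $u$. The induction hypothesis for the premise with $\Delta=\Gamma$ gives $B_j(\Gamma)$.

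For (3), use the invariant "$B_n(\Gamma)$ and $\Gamma\ne\emptyset$". Case (B1) is immediate. In case (B2), suppose $\Gamma=\emptyset$. By (2) we have $B_k(\{u\})$, so $\emptyset$ verifies $u$. The premise with $\Delta=\emptyset$ then contradicts the induction hypothesis. ∎

**Lemma 3.** *Forcing passes to supersets. If $B(\Gamma)$, then $\Gamma$ forces every sentence. If $u\in\Gamma$, then $\Gamma\Vdash\neg Wu$. If $\Gamma\Vdash\neg\neg\varphi$, then $\Gamma\Vdash\varphi$.*

*Proof.* The first two assertions follow by induction on sentences, using Lemma 2(1). The third holds because $\Gamma'\cup\{u\}=\Gamma'$ for $\Gamma'\supseteq\Gamma$.

The hypothesis of the fourth says that $B(\Gamma')$ holds whenever $\Gamma'\supseteq\Gamma$ forces $\neg\varphi$. We use induction on $h(\varphi)$.

- A true arithmetic atom is forced. For a false one, take $\Gamma'=\Gamma$.
- For $Wu$, take $\Gamma'=\Gamma\cup\{u\}$.
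- For $\psi\supset\chi$, let $\Gamma_1\supseteq\Gamma$ force $\psi$. Any superset of $\Gamma_1$ forcing $\neg\chi$ forces $\neg(\psi\supset\chi)$. Hence $\Gamma_1$ forces $\neg\neg\chi$, and so forces $\chi$.
- For $\forall x\psi$, any set forcing $\neg\psi(i)$ forces $\neg\forall x\psi$. Hence $\Gamma$ forces $\neg\neg\psi(i)$, and so forces $\psi(i)$, for every $i$. ∎

We call the fourth assertion *stability*. For $m\sqsubseteq n$, say that $\Gamma$ *forces the guard* of $(m,y)$ if it forces $Wu$ for all $u\in P(m,y)$ and $\neg Wu$ for all $u\in Q(m,y)$. By Lemma 3 and the forcing equivalences, $\Gamma\Vdash H_m(S,x)$ is equivalent to the following:

> whenever $\mathrm{edge}(m,x,y)$ holds and $\Gamma'\supseteq\Gamma$ forces the guard of $(m,y)$, we have $\Gamma'\Vdash S(y)$.

**Lemma 4.** *Let $m\sqsubseteq n$.*

1. *If $\Gamma$ supports $(m,y)$, then it forces the guard of $(m,y)$.*
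2. *If $\Gamma$ forces that guard, and $B(\Gamma')$ holds for every $\Gamma'\supseteq\Gamma$ supporting $(m,y)$, then $B(\Gamma)$.*

*Proof.* Part (1) follows from Lemmas 2(1) and 3.

For (2), list the items of $P=P(m,y)$ and $Q=Q(m,y)$ as $u_1,\dots,u_r$. Call $\Gamma'\supseteq\Gamma$ *$i$-ready* if, among $u_1,\dots,u_i$, it verifies those in $P$ and contains those in $Q$. We show by downward induction on $i$ that every $i$-ready set satisfies $B$. The case $i=r$ is the hypothesis, and the case $i=0$ gives the result.

Let $\Gamma'$ be $i$-ready and let $u=u_{i+1}$. If $u\in Q$, then $\Gamma'\cup\{u\}$ is $(i+1)$-ready. Hence $\Gamma'$ forces $Wu$ as well as $\neg Wu$, and so $B(\Gamma')$. If $u\in P$, then $B(\Gamma'\cup\{u\})$ holds because the guard is forced. Also, $\Gamma'\cup\Delta$ is $(i+1)$-ready whenever $\Delta$ verifies $u$. Thus (B2) gives $B(\Gamma')$. ∎

**Lemma 5.** *The empty set forces every axiom of $T_n$.*

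*Proof.* For closure, suppose $\Gamma\Vdash H_m(W(m,\cdot),x)$, and put $\Gamma_1=\Gamma\cup\{(m,x)\}$. For $y$ and $\Delta$ as in (B1), the set $\Gamma_1\cup\Delta$ forces the guard of $(m,y)$. It therefore forces $W(m,y)$, which means $B(\Gamma_1\cup\Delta\cup\{(m,y)\})$. By (B1) we have $B(\Gamma_1)$, that is, $\Gamma\Vdash W(m,x)$.

For the induction axiom, fix $m$ and $S$. Say that $\Gamma$ *covers* $\Theta$ if $\Gamma\Vdash\mathrm{Prog}_m(S)$ and every item of $\Theta\setminus\Gamma$ has the form $(m,x)$ with $\Gamma\Vdash\neg S(x)$. We prove by induction on $B(\Theta)$ that $B(\Gamma)$ holds for every $\Gamma$ covering $\Theta$.

If $\Gamma$ covers $\Theta$, then $\Gamma\cup\Delta$ covers $\Theta\cup\Delta$. So in case (B2), and in case (B1) when the selected item lies in $\Gamma$, we apply the induction hypothesis and then the same rule.

In the remaining case, (B1) selects $(m,x)$ with $\Gamma\Vdash\neg S(x)$. It suffices to show $\Gamma\Vdash H_m(S,x)$, for then $\Gamma\Vdash S(x)$ and hence $B(\Gamma)$. Let $\mathrm{edge}(m,x,y)$ hold. By stability, we need $B(\Gamma')$ for every $\Gamma'\supseteq\Gamma$ that forces both the guard of $(m,y)$ and $\neg S(y)$.

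By Lemma 4(2), we may assume that $\Gamma'$ supports $(m,y)$. The set $\Delta$ of items in $\Gamma'$ with index $\sqsubset m$ then also supports $(m,y)$. Thus $\Theta\cup\Delta\cup\{(m,y)\}$ is one of the premises, and $\Gamma'$ covers it. The induction hypothesis gives $B(\Gamma')$.

Finally, let $\Gamma$ force $\mathrm{Prog}_m(S)$ and $W(m,x)$. Every $\Gamma'\supseteq\Gamma$ forcing $\neg S(x)$ covers $\Gamma\cup\{(m,x)\}$, and so satisfies $B$. Stability gives $\Gamma\Vdash S(x)$. ∎

**Lemma 6.** *$\mathit{sn}\ t_n$ is false.*

*Proof.* First, if $\Gamma$ forces the negation of every member of a demand, then $B(\Gamma)$. For singleton demands, this follows from Lemma 5 and the treatment of arithmetic atoms. For the other six forms, use stability to remove double negations. In the order listed, $\Gamma$ then forces both the following sentence and its negation: $\varphi$; $\psi$; $\varphi\supset\psi$; $\varphi\supset\psi$; $\varphi(i)$; $\forall x\varphi$.

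Now use induction on $\mathit{sn}\ t$ with this invariant:

> if $t=\langle n,\sigma\rangle$ and $\Gamma$ forces all the sentences selected by $\sigma$, then $B(\Gamma)$.

Given such $\sigma$ and $\Gamma$, let $\Gamma'\supseteq\Gamma$ force $c(n,|\sigma|,i)$. If $\sigma i$ has a clash, then $B(\Gamma')$. Otherwise $t$ reduces to $\langle n,\sigma i\rangle$, and the induction hypothesis gives $B(\Gamma')$. So $\Gamma$ forces $\neg c(n,|\sigma|,i)$ for every $i$, and $B(\Gamma)$ follows.

Consequently $\mathit{sn}\ t_n$ implies $B(\emptyset)$, contrary to Lemma 2(3). ∎

**Theorem 1 (Upper bound).** *For $a\in\mathcal W$ with $|a|\ge1$, the sentence $N_a$ is derivable in $\mathrm{LD}^{\mu+}$ from an extension of $\mathcal D_0$ of depth at most $|a|$. If $|a|$ is finite, the extension and the derivation can be taken in $\mathrm{LD}^\mu$.*

*Proof.* The preceding derivation is uniform in $n\sqsubset a$, which gives the first assertion.

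If $|a|$ is finite, HA proves that the indices below $a$ are those in an explicit finite list. Use a separate inductive predicate for each $B_n$, of level $|n|+2$, and replace $\mathit{bar}$ and $\mathit{low}$ by finite case distinctions. Every induction on $B_n$ above keeps $n$ fixed, so it becomes an induction on one of these predicates. ∎

## 5 Proving the Lower Bound

We interpret a definition of small depth inside a family of sets that contains no infinite reduction sequence from $t_n$. In that interpretation, $\mathit{sn}\ t_n$ is true. From here on we reason classically, outside the logic.

### 5.1 Towers

An *$\omega$-model* is a nonempty family $\mathfrak M\subseteq\mathcal P(\mathbb N)$ closed under arithmetical definability from finitely many members; that is, an $\omega$-model of $\mathsf{ACA}_0$. A set $M$ *codes* the family of its *columns* $\{x\mid\langle i,x\rangle\in M\}$.

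**Definition 2 (tower).** A set $M\in\mathfrak M$ is *reflecting* if every arithmetical condition on a set $Y$, with columns of $M$ as parameters, that is satisfied in $\mathfrak M$ is satisfied by a column of $M$. For $n\in\mathcal W$, an *$n$-tower* in $\mathfrak M$ is a sequence $(M_m)_{m\sqsubseteq n}\in\mathfrak M$ of reflecting sets such that $M_{\sqsubset m}=(M_k)_{k\sqsubset m}$ is a column of $M_m$ for each $m$.

Reflecting sets are the coded $\beta$-models of [10], as seen from $\mathfrak M$. Any set arithmetical in columns of a reflecting set is again a column.

We use the normal form theorem: an arithmetical condition $\varphi(Y)$ can be written as $\exists h\,\pi(Y,h)$ with $\pi$ a $\Pi^0_1$ formula, where the function $h$ can be chosen arithmetically in $Y$ and the parameters [10, Lemma V.1.4]. It follows that reflection need only be required for $\Pi^0_2$ conditions. Thus "there is an $n$-tower" is a single sentence of second-order arithmetic. It holds in $\mathcal P(\mathbb N)$: at each stage, close a countable family under witnesses.

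Friedman's theorem says that if a sentence holds in some $\omega$-model, then it holds in an $\omega$-model none of whose members codes an $\omega$-model of that sentence ([10, Theorem VIII.5.6]; see also [11]). We obtain the following.

**Lemma 7.** *For each $n\in\mathcal W$, there is an $\omega$-model with an $n$-tower, none of whose members codes an $\omega$-model with an $n$-tower.*

The next proof includes a uniform version of the standard construction of a $\beta$-model from a hyperjump [10, Lemma VII.2.9].

**Lemma 8.** *Let $n\in\mathcal W$ and $n\sqsubseteq n'$. From an infinite reduction sequence starting at $t_{n'}$, one can define arithmetically a code for an $\omega$-model with an $n$-tower.*

*Proof.* Let $\Lambda$ be the set of sentences selected along the sequence. It meets every demand and has no clash, so it contains exactly one of $\varphi$ and $\neg\varphi$ for each $\varphi$. The demands then express Tarski's truth conditions. Hence $\Lambda$ is the set of sentences true in a structure $(\mathbb N,W)$ satisfying $T_{n'}$. The sets definable in this structure form an $\omega$-model $\mathfrak N$ with a code computable from $\Lambda$.

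Fix $m\sqsubseteq n$, and let $X$ be the set of items in $W$ with index $\sqsubset m$. Together, the conditions on $\tau$ in $H_m$ say that it is an initial segment of the characteristic function of $X$. We claim that
$$W(m,(e,(),()))\text{ fails}\iff\text{machine }e\text{ diverges with oracles }f,X\text{ for some }f\in\mathfrak N .$$
If the atom fails, the closure axiom lets us repeatedly choose the least successor node that satisfies these conditions and at which $W(m,\cdot)$ fails. This defines $f$ in $\mathfrak N$. Conversely, given $f$, the complement of $\{(e,f{\restriction}l,X{\restriction}l)\mid l\in\mathbb N\}$ is definable and satisfies $\mathrm{Prog}_m$. The induction axiom then makes the atom fail.

Thus $W(m,\cdot)$ decides whether a finite set of $\Pi^0_1(X)$ conditions on function variables has a solution in $\mathfrak N$. Build an increasing sequence of such satisfiable sets, in variables $f_0,f_1,\dots$, by alternating two steps.

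- For the next pair $(i,l)$, add $f_i(l)=v$, with $v$ least such that the set remains satisfiable.
- For the next $\Pi^0_1(X)$ formula $\pi(f_0,\dots,f_r,g)$, take the first unused variable $f_j$ with $j>r$. Add $\pi(f_0,\dots,f_r,f_j)$ if the set remains satisfiable.

The first kind of step determines functions $F_i$, uniformly computable from $W(m,\cdot)$. They satisfy every added condition, since a violation would be witnessed by finitely many values. If $\pi(F_0,\dots,F_r,g)$ holds for some $g\in\mathfrak N$, then the test for $\pi$ succeeded, so it holds with some $F_j$ in place of $g$.

Let the $i$th column of $M_m$ be $\{x\mid F_i(2x)=0\}$. In the normal form theorem, code $Y$ in this way by the even values of $g$, and $h$ by its odd values. This shows that $M_m$ is reflecting in $\mathfrak N$, even with $X$ allowed as a parameter. In particular, $X$ is a column.

The algorithm computing $M_m$ from $W(m,\cdot)$ does not depend on $m$. Hence $M_{\sqsubset m}$ is computable from $X$, and so is a column of $M_m$. The whole sequence is computable from $W$, and so belongs to $\mathfrak N$. ∎

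### 5.2 Interpreting a Definition

Fix a well founded definition and an $\omega$-model $\mathfrak M$. For sets $X,Z$ of ground atoms, let $\Phi_X(Z)$ be the set of atoms whose bodies are true when positive occurrences are evaluated in $Z$ and negative ones in $X$. Quantifiers range over ground terms.

This operator is monotone in $Z$, and it is arithmetical because the definition is finite. Whether $A\in\Phi_X(Z)$ depends only on the values of $X$ and $Z$ at atoms $A'$ with $A\to A'$. Call a set of atoms *closed* if it is closed under $\to$.

**Definition 3 (solution).** Let $U\in\mathfrak M$ be closed. A set $X\subseteq U$ in $\mathfrak M$ is a *solution on $U$* if the following hold.

**(S1)** $X=U\cap\Phi_X(X)$.

**(S2)** For each inductive predicate $p$ and each $Z\subseteq X$ in $\mathfrak M$: if $X\setminus Z$ consists of $p$-atoms and is disjoint from $\Phi_X(Z)$, then $Z=X$.

A solution $X'$ on $U'\supseteq U$ *extends* $X$ if $X'\cap U=X$.

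We make two observations. First, the union of a chain of solutions, ordered by extension, is a solution on the union of their domains, provided both unions are in $\mathfrak M$. Both conditions can be checked by restricting to each domain.

Second, for finitary $p$, condition (S2) is arithmetical. The bodies for $p$ use only $\wedge$, $\vee$ and $\exists$, so the condition says that every $p$-atom of $X$ has a finite derivation tree within $X$ from the atoms of other predicates.

**Lemma 9.** *If $X$ is a solution on the set of all ground atoms, then every liberally derivable sentence is true in $X$.*

*Proof.* Use induction on the derivation, which need not belong to $\mathfrak M$. The logical rules and excluded middle are sound, and (S1) validates the definition rules and $\mu\mathcal R$.

For $\mu\mathcal L$ with invariant $S$, obtain $Z$ from $X$ by deleting the atoms $p\,\vec t$ for which $S\,\vec t$ is false. This set is arithmetical in $X$, so it is in $\mathfrak M$. If $p\,\vec t\in\Phi_X(Z)$, then by monotonicity its body is true with the chosen occurrences read as $S$ and all others evaluated in $X$. The invariant premise gives $S\,\vec t$. Hence (S2) gives $Z=X$, so $p\,\vec t$ implies $S\,\vec t$. ∎

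**Lemma 10.** *Let $M$ be reflecting, and let $U\subseteq U'$ be closed columns of $M$ such that every negative edge from $U'$ ends in $U$. Every column $X$ that is a solution on $U$ extends to a solution $X'$ on $U'$. Moreover, $X'$ is given by a fixed arithmetical formula in $M,U,U',X$.*

*Proof.* Put $\Psi(Z)=X\cup((U'\setminus U)\cap\Phi_X(Z))$. Let $X'$ be the intersection of all columns $Z$ with $\Psi(Z)\subseteq Z$. Reflecting the condition "$\Psi(Z)\subseteq Z$ and $A\notin Z$" shows that $X'$ is contained in every $Z\in\mathfrak M$ with $\Psi(Z)\subseteq Z$.

By monotonicity, both $X'$ and $\Psi(X')$ are such sets, so $X'=\Psi(X')$. In particular, $X'\cap U=X$. The operators $\Phi_{X'}$ and $\Phi_X$ therefore agree at atoms of $U'$, and (S1) follows.

Let $Z$ satisfy the hypothesis of (S2) for $X'$. Condition (S2) for $X$ gives $Z\cap U=X$. Now $\Psi(Z)$ is contained in $X'$ and is disjoint from $X'\setminus Z$. Thus $\Psi(Z)\subseteq Z$, and so $Z=X'$. ∎

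The solution just obtained need not be a column of $M$, so repeating this step would seem to need a new reflecting set for every stratum. The next lemma shows that only infinitary strata have this cost.

**Lemma 11 (Absorption lemma).** *Let $M$ be reflecting, and let $U\subseteq U'$ be closed columns such that $U'\setminus U$ has no infinitary atoms. Every column $X$ that is a solution on $U$ extends to a solution on $U'$ that is again a column of $M$.*

*Proof.* For closed $V$ with $U\subseteq V\subseteq U'$, call $Y\in\mathfrak M$ *good on $V$* if it is a solution on $V$ extending $X$. Goodness is expressed by one arithmetical formula in $Y,V,U,X$. Indeed, (S2) for infinitary predicates follows from $Y\cap U=X$, since all their atoms in $V$ lie in $U$. The other conditions are arithmetical.

Call a closed column $K\subseteq U'$ *absorbable* if, for every closed column $V$ between $U$ and $U'$, each column good on $V$ extends to a column good on $V\cup K$. Put $K_A=\{A'\mid A\succeq A'\}$. These sets are uniformly recursively enumerable, and hence are columns.

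*Claim.* A closed column $K\subseteq U'$ is absorbable if $K_A$ is absorbable for all $A\in K$.

Enumerate $K$ in increasing order as $A_0,A_1,\dots$. Start with a column $Y_0$ good on $V_0=V$. Let $V_{i+1}=V_i\cup K_{A_i}$, and let $Y_{i+1}$ be the first column that is good on $V_{i+1}$ and extends $Y_i$. The sequence of column *numbers* is defined by ordinary recursion from a relation arithmetical in $M$. Hence $\bigcup_iY_i\in\mathfrak M$. This union is good on $V\cup K$ and extends $Y_0$. By reflection, some column has these two properties. This proves the claim.

We now show that $K_A$ is absorbable for each $A\in U'$, by well-founded induction along $\succ$. The closed column $K=\{A'\mid A\succ A'\}$ is absorbable, by the induction hypothesis and the claim. So a column good on $V$ extends to one good on $V\cup K$. Every negative edge from $V\cup K_A$ ends in $V\cup K$. Lemma 10 therefore gives a further extension in $\mathfrak M$ that is good on $V\cup K_A$, and reflection replaces it by a column.

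By the claim, $U'$ is absorbable. Take $V=U$. ∎

**Lemma 12 (Interpretation lemma).** *If $\mathfrak M$ has an $n$-tower and the definition has depth at most $|n|$, then there is a solution on the set of all ground atoms.*

*Proof.* For $m\sqsubseteq n$, put $U_m=\{A\mid\mathrm{rk}(A)\le|m|\}$ and $U_{\sqsubset m}=\bigcup_{k\sqsubset m}U_k$. Then $U_n$ contains every atom, and
$$U_m=\{A\mid\text{every infinitary }A'\text{ with }A\succ A'\text{ is in }U_{\sqsubset m}\}.$$
Define $V_m$ by the same formula with $\succeq$ in place of $\succ$. The sets $U_{\sqsubset m}\subseteq V_m\subseteq U_m$ are closed. There are no infinitary atoms in $V_m\setminus U_{\sqsubset m}$, and every negative edge from $U_m$ ends in $V_m$.

We construct a chain of solutions $X_m$ on $U_m$ by the following rule. Take the first column of $M_m$ that is a solution on $V_m$ extending $\bigcup_{k\sqsubset m}X_k$, using the arithmetical test from the proof of Lemma 11. Then extend it to $U_m$ by Lemma 10. This defines $(U_m,X_m)$ by one arithmetical formula from $M_m$ and the sequence $s_m=(U_k,X_k)_{k\sqsubset m}$. By those two lemmas, the rule succeeds if $s_m$ is a column of $M_m$.

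We verify this last condition by induction on $m$. For $k\sqsubset m$, the sequence $s_k$ is a column of $M_k$. Since the indices below $k$ are well ordered, it is the only sequence that obeys the rule at each of them. This identifies $s_k$, and then $(U_k,X_k)$, arithmetically in $M_{\sqsubset m}$ and uniformly in $k$. Hence $s_m$ is arithmetical in $M_{\sqsubset m}$, and so is a column of $M_m$. ∎

With $\mathfrak M=\mathcal P(\mathbb N)$, Lemmas 9 and 12 show that all the logics of Section 2 are consistent.

### 5.3 The Hierarchy

**Theorem 2 (Lower bound).** *Let $R$ be primitive recursive, $x\in\mathbb N$ and $n\in\mathcal W$. Suppose $\neg\,\mathit{sn}_R\ x$ is liberally derivable from a finite well founded extension of $\mathcal D_R$ of depth at most $|n|$. Then every $\omega$-model with an $n$-tower contains an infinite $R$-sequence starting at $x$.*

*Proof.* Take the solution $X$ given by Lemma 12. Applying (S1) and (S2) in turn to $\mathit{nat}$, the graph predicates and $\mathit{step}_R$ shows that they have their intended meanings, even if the extension adds constants.

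By Lemma 9, $\mathit{sn}_R\ x$ is false in $X$. By (S1), every number at which $\mathit{sn}_R$ is false has an $R$-successor with the same property. Choosing the least one each time gives an infinite sequence arithmetical in $X$. ∎

**Theorem 3 (Hierarchy theorem).** *Let $\alpha\ge1$ be a recursive ordinal, and let $|a|=\alpha$. The sentence $N_a$ is derivable in $\mathrm{LD}^{\mu+}$ from a finite extension of $\mathcal D_0$ of depth $\alpha$, and in $\mathrm{LD}^\mu$ if $\alpha$ is finite. It is not liberally derivable from any finite well founded extension of $\mathcal D_0$ of depth less than $\alpha$.*

*Proof.* Let $n\in\mathcal W$ and $n\sqsubseteq n'$. By Lemma 8, the model given by Lemma 7 contains no infinite reduction sequence from $t_{n'}$. Theorem 2 therefore gives:
$$\neg\,\mathit{sn}\ t_{n'}\text{ is not liberally derivable at depth at most }|n|.\tag{$*$}$$
An extension of depth less than $\alpha$ has depth $|n|$ for some $n\sqsubset a$. A derivation of $N_a$ would yield one of $\neg\,\mathit{sn}\ t_n$, contrary to $(*)$. The positive assertion is Theorem 1, whose extension must consequently have depth exactly $\alpha$. ∎

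**Corollary 1 (Strict stratification loses theorems).** *Let $|n|=\omega$. The sentence $\mathit{sn}\ t_n\supset\bot$ is derivable in $\mathrm{LD}^{\mu+}$ from a finite extension of $\mathcal D_0$. It is not derivable in $\mathrm{LD}^\mu$, or in $\mathrm{LD}^\mu_\infty$, from any finite extension of $\mathcal D_0$.*

*Proof.* Apply Theorem 1 to the successor of $n$. For the second assertion, use $(*)$ and the fact that definitions of $\mathrm{LD}^\mu$ have finite depth. ∎

Finiteness cannot be omitted here, since an infinite definition could list a reduction sequence as facts. Ground stratified induction also has a limit within the same family of statements.

**Corollary 2.** *For some index $n'$, the term $t_{n'}$ has an infinite reduction sequence, but $\neg\,\mathit{sn}\ t_{n'}$ is not liberally derivable from any finite well founded extension of $\mathcal D_0$.*

*Proof.* The indices whose terms have infinite reduction sequences form a $\Sigma^1_1$ set. This set includes $\mathcal W$, by Theorems 1 and 2. By $\Sigma^1_1$-boundedness, $\mathcal W$ is not $\Sigma^1_1$, so the set contains some $n'\notin\mathcal W$. Now $(*)$ applies for every $n\in\mathcal W$, and every depth is a recursive ordinal. ∎

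## 6 Non-Termination in the Ground Logic

For the ground logic, Theorem 2 has a converse at the cost of one stratum.

**Theorem 4.** *Let $R$ be primitive recursive, $x\in\mathbb N$ and $n\in\mathcal W$. Suppose every $\omega$-model with an $n$-tower contains an infinite $R$-sequence starting at $x$. Then $\neg\,\mathit{sn}_R\ x$ is derivable in $\mathrm{LD}^{\mu+}_\infty$ from a finite extension of $\mathcal D_R$ of depth at most $|n|+1$. If $|n|$ is finite, $\mathrm{LD}^\mu_\infty$ suffices.*

*Proof.* Modify Section 3 by adding a new node $y^*$ for each number $y$. Let $\mathrm{edge}(m,y^*,w^*)$ hold exactly when $R(y,w)$, and let $P$ and $Q$ be empty at the new nodes. Add the axiom $W(o,x^*)$ to $T_n$. Write $\mathit{step}'$, $\mathit{sn}'$ and $t'$ for the resulting reduction predicate, normalizability predicate and initial term.

Carry out Section 4 with $a$ the successor of $n$, giving $\mathit{sn}_R$ level $2$. That section uses only that $\mathrm{edge}$, $P$ and $Q$ are primitive recursive, and that $P(m,y)$ and $Q(m,y)$ are disjoint finite sets of items with indices $\sqsubset m$. Thus the old axioms are forced as before.

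Induction on $\mathit{sn}_R$, using (B1) and Lemma 2(1), shows that $\mathit{sn}_R\ y$ implies $B_n(\{(o,y^*)\})$ for every number $y$. Hence $\mathit{sn}_R\ x$ implies that the new axiom is forced. The proof of Lemma 6 now derives
$$\mathit{sn}_R\ x,\ \mathit{sn}'\ t'\vdash\bot .$$

Suppose $t'$ had an infinite reduction sequence. The proof of Lemma 8 would give a structure satisfying $W(o,x^*)$ whose definable sets form an $\omega$-model with an $n$-tower. By hypothesis, that model contains an infinite $R$-sequence $x=x_0,x_1,\dots$. The complement of $\{x_i^*\mid i\in\mathbb N\}$ satisfies $\mathrm{Prog}_o$ and omits $x^*$. This contradicts the induction axiom.

So the reduction tree of $t'$ is well founded. By induction on this tree, the ground logic derives $\mathit{sn}'\ t$ for each term $t$ in it. Indeed, every ground term $u$ of the relevant type is a numeral, and either $\mathit{step}'\ t\ u$ is refutable or $u$ is a reduct of $t$. A cut with $\mathit{sn}'\ t'$ completes the derivation. ∎

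**Corollary 3.** *For primitive recursive $R$ and $x\in\mathbb N$, the following are equivalent.*

1. *$\neg\,\mathit{sn}_R\ x$ is derivable in $\mathrm{LD}^\mu_\infty$ from a finite extension of $\mathcal D_R$.*
2. *It is liberally derivable from a finite well founded extension of finite depth.*
3. *For some $n$ with $|n|$ finite, every $\omega$-model with an $n$-tower contains an infinite $R$-sequence starting at $x$.*

*Proof.* Section 2.2 gives (1)⇒(2), Theorem 2 gives (2)⇒(3), and Theorem 4 gives (3)⇒(1). ∎

Suppose that stratification is relaxed so that only negative occurrences require a drop in level, while each inductive predicate keeps one level. The resulting definitions still have finite depth. By Corollary 3, they add no sentences $\neg\,\mathit{sn}_R\ x$ to the ground logic, even together with excluded middle.

## 7 Conclusion

Strict stratification of inductive predicates restricts what can be proved, even when arbitrary finite auxiliary definitions are allowed. The loss is measured by inductive depth, and the resulting hierarchy is strict through all the recursive ordinals. Our examples are metamathematical, so they do not contradict the view of [6] that the restriction is harmless for familiar logical relations arguments. They show that there is no general method for removing ground stratified induction from proofs.

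The closest work on these logics [5, 6, 14] proves consistency and ground cut elimination, and [7] extends induction to ground stratified definitions. Our theorems concern the rules stated in Section 2 and do not use the results of [7]. To our knowledge, no separation that allows for arbitrary finite auxiliary definitions has been given before.

The strength of iterated inductive definitions, and the reduction of their classical theories to intuitionistic ones, are treated in [4]. The collapsing argument in Lemma 2 is Buchholz's idea. Semantic readings of his rule, in the spirit of our forcing relation, are due to Altenkirch and Coquand [1] and Terui [13]. Suzuki and Yokoyama [12] use finite chains of coded $\beta$-submodels to obtain a strict hierarchy of $\Pi^1_2$ consequences of $\Pi^1_1$-comprehension. Those results concern fixed, recursively axiomatized theories. Here the auxiliary definition is arbitrary and may interleave inductive strata with transfinitely many fixed-point strata. Lemmas 11 and 12 show that the latter contribute nothing to the count, and the definition in Section 4 meets the resulting bound exactly.

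Two questions remain. One is whether a normalization theorem for a naturally occurring calculus, perhaps one with infinitely branching terms, already needs infinite depth. The other is how depth should be measured in the presence of co-induction and generic quantification, which we have not treated.
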